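\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,a4wide}

\newcommand{\PL}{\mathit{plt}}
\newcommand{\dpw}{\text{d-pw}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\bf Proof~}}{\null\hfill $\Box$\par\medskip}

\begin{document}

\title{A Short Proof of the Directed Pathwidth Characterization\\
of the FIFO Stack-Up Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the FIFO stack-up problem, bins are taken from the fronts of $k$ sequences
and put onto their pallets, of which at most $p$ may be open at a time. As
usual, every pallet is assumed to have at least two bins. Gurski, Rethmann,
and Wanke proved that $p$ stack-up places suffice if and only if the sequence
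graph of the instance has directed pathwidth at most $p-1$.

We give a shorter proof of this theorem. For the harder direction we label
every bin by a running maximum along its sequence and sort the bins by their
labels. One chain of inequalities shows that the label of the bin just removed
is the index of a bag containing all open pallets. By a separate short
reduction we show that the problem is NP-complete even if every pallet has
exactly two bins.

\bigskip
\noindent
{\bf Keywords:} stack-up systems; directed pathwidth; sequence graph;
computational complexity
\end{abstract}

\section{Introduction}

In a distribution center, the bins of a customer order arrive on several
conveyors and have to be collected on one pallet. In a {\em FIFO palletizing
system} only the foremost bin of each conveyor can be reached. A pallet
occupies a {\em stack-up place} from the arrival of its first bin until the
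arrival of its last one. Since places are scarce, the order in which the
conveyors are served matters.

In combinatorial terms, we are given a list $Q$ of $k$ sequences of labeled
bins and a number $p$. The sequences are to be merged so that at no moment more
than $p$ pallets are started but unfinished. Gurski, Rethmann, and Wanke
\cite{GRW} studied this problem under the standing assumption that each pallet
has at least two bins. Their main theorem says that $p$ places suffice exactly
if a digraph $G_Q$, the {\em sequence graph}, has directed pathwidth at most
$p-1$. They deduce that the problem is polynomial for fixed $p$, and that it is
NP-complete for at most six bins per pallet.

The theorem is quoted in \cite{GRW15}, where it is applied to integer
programming models and parameterized algorithms. In \cite{GRR18} the connection
is used in the opposite direction, to compute the directed pathwidth of
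digraphs given by few sequences. We compare our argument with the proof in the
arXiv version of \cite{GRW}, which is the simplest one we know.

The work in that proof lies in turning a directed path-decomposition into a
processing, because a pallet may enter the bags long before any of its bins can
be reached. The proof follows a greedy procedure that alternates between
serving open pallets and opening new ones. A case analysis, which looks at the
fronts of the sequences in the present and in an earlier configuration, shows
that any two simultaneously open pallets share a bag. The Helly property of
intervals then supplies one bag for all open pallets.

We instead assign a bag to every bin in advance, by a formula that depends only
on the decomposition and on the sequence containing the bin. The processing is
obtained by sorting. The greedy procedure, its decision configurations, the
analysis of pairs of open pallets, and the Helly property are no longer needed.
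The proof uses only the definitions.

Two ingredients are borrowed. The description of a decomposition by intervals
$[\alpha(t),\beta(t)]$, with $\alpha$ serving as a priority, comes from
\cite{GRW}, as does the proof of the easy direction. The running maximum is a
form of a classical device from scheduling under precedence constraints, where
the release date of a job is raised according to those of its predecessors, see
for example \cite{BLLR83,LLR76}. Our contribution is the observation that this
device proves the harder direction directly.

Section \ref{sec-prel} fixes the notation, and Section \ref{sec-graph} contains
the whole proof of the theorem. Section \ref{sec-hard} is independent of it and
lowers the number of bins per pallet in the hardness result from six to two,
which answers a question from \cite{GRW}. Section \ref{sec-bounded} recalls the
polynomial cases.

\section{Preliminaries}\label{sec-prel}

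Let $Q=(q_1,\ldots,q_k)$ be a list of sequences that together consist of
$n\geq 1$ distinct {\em bins}. Every bin $b$ belongs to one {\em pallet}
$\PL(b)$. As in \cite{GRW}, we assume throughout that {\em every pallet has at
least two bins}. We write $b'\prec b$ if $b'$ and $b$ lie in the same sequence
and $b'$ comes earlier, and $b'\preceq b$ if $b'\prec b$ or $b'=b$. A sequence
of bins with pallets $t_1,\ldots,t_s$ is abbreviated by $[t_1,\ldots,t_s]$.

\subsection*{The FIFO Stack-up Problem}

A {\em processing} of $Q$ empties the sequences by removing, in each step, the
first remaining bin of one of them. We identify it with the order
$(b_1,\ldots,b_n)$ of removal. Thus the processings are exactly the orderings
of all bins that respect $\prec$. The set of pallets that are {\em open} after
step $i$ is
\[
 O_i=\{\PL(b_1),\ldots,\PL(b_i)\}\cap\{\PL(b_{i+1}),\ldots,\PL(b_n)\}.
\]
No pallet is open before the first step. The processing {\em uses at most $p$
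stack-up places} if $|O_i|\leq p$ for $1\leq i\leq n$.

\begin{description}
\item[Name] {\sc FIFO stack-up}
\item[Instance] A list $Q$ as above and a positive integer $p$.
\item[Question] Does some processing of $Q$ use at most $p$ stack-up places?
\end{description}

\section{The Sequence Graph}\label{sec-graph}

Let $G=(V,E)$ be a digraph. A sequence $(X_1,\ldots,X_r)$ of {\em bags}
$X_i\subseteq V$ is a {\em directed path-decomposition} of $G$ if
\begin{description}
\item[(dpw-1)] every vertex lies in some bag,
\item[(dpw-2)] every arc $(u,v)$ has $u\in X_i$ and $v\in X_j$ for some
$i\leq j$, and
\item[(dpw-3)] the bags containing any given vertex are consecutive.
\end{description}
Its {\em width} is $\max_i|X_i|-1$. The least width of such a decomposition is
the {\em directed pathwidth} $\dpw(G)$.

The vertices of the {\em sequence graph} $G_Q$ are the pallets of $Q$. Its arcs
are the pairs $(\PL(b'),\PL(b))$ with $b'\prec b$ and $\PL(b')\neq\PL(b)$.

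We begin with the easy direction, where the decomposition is the one from
\cite{GRW}.

\begin{theorem}\label{th-easy}
Let every pallet of $Q$ have at least two bins. If a processing
$(b_1,\ldots,b_n)$ of $Q$ uses at most $p$ stack-up places, then
$(O_1,\ldots,O_n)$ is a directed path-decomposition of $G_Q$ of width at most
$p-1$.
\end{theorem}

\begin{proof}
Let $f(t)<\ell(t)$ be the steps that remove the first and the last bin of
pallet $t$. Then $t\in O_i$ exactly if $f(t)\leq i\leq\ell(t)-1$. This is a
nonempty interval, so (dpw-1) and (dpw-3) hold. If $(u,v)$ is an arc, some bin
of $u$ is removed before some bin of $v$. Hence $f(u)\leq\ell(v)-1$, and these
two indices satisfy (dpw-2). Every bag has at most $p$ elements by assumption.
\end{proof}

Now we come to the converse.

\begin{theorem}\label{th-sort}
If $G_Q$ has a directed path-decomposition $(X_1,\ldots,X_r)$ of width at most
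$p-1$, then some processing of $Q$ uses at most $p$ stack-up places.
\end{theorem}

\begin{proof}
Let $X_{\alpha(t)},\ldots,X_{\beta(t)}$ be the bags that contain pallet $t$.
Give every bin $b$ the label
\[
 \tau(b)=\max\{\alpha(\PL(b'))\mid b'\preceq b\}.
\]
For every bin $b$ of pallet $t$ we have
\begin{equation}\label{eq-window}
 \alpha(t)\leq\tau(b)\leq\beta(t).
\end{equation}
The first inequality holds because $b\preceq b$. For the second, the pallet $u$
of any $b'\preceq b$ equals $t$ or has an arc to $t$, so
$\alpha(u)\leq\beta(t)$ by (dpw-2).

Sort all bins by nondecreasing label, breaking ties by position in the
concatenation $q_1\cdots q_k$. Since $\tau$ never decreases along a sequence,
the resulting order $(b_1,\ldots,b_n)$ is a processing. If $t\in O_i$, then $t$
has bins $b_h$ and $b_j$ with $h\leq i<j$, and (\ref{eq-window}) gives
\[
 \alpha(t)\leq\tau(b_h)\leq\tau(b_i)\leq\tau(b_j)\leq\beta(t).
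\]
Hence $O_i\subseteq X_{\tau(b_i)}$, and so $|O_i|\leq p$.
\end{proof}

Together, the two statements are the main theorem of \cite{GRW}.

\begin{corollary}[Gurski, Rethmann, and Wanke]\label{cor-main}
Let every pallet of $Q$ have at least two bins, and let $p$ be a positive
integer. Some processing of $Q$ uses at most $p$ stack-up places if and only if
$\dpw(G_Q)\leq p-1$.
\end{corollary}

\begin{example}\label{ex}
The difficulty of the converse is illustrated in \cite{GRW} by the sequences
\[
 q_1=[a,a,d,e,d],\qquad q_2=[b,b,d],\qquad q_3=[c,c,d,e,d]
\]
and the decomposition $(\{a,e\},\{b,e\},\{c,e\},\{d,e\})$. Pallet $e$ lies in
the first bag but cannot be opened first. The values of $\alpha$ on
$a,b,c,d,e$ are $1,2,3,4,1$, so the three sequences get the labels
\[
 (1,1,4,4,4),\qquad (2,2,4),\qquad (3,3,4,4,4).
\]
The running maximum postpones both bins of $e$ to the fourth bag. Table
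\ref{tab} shows the sorted order.
\end{example}

\begin{table}[ht]
\[
\begin{array}{|l|cc|cc|cc|ccccccc|}
\hline
\text{step } i & 1&2&3&4&5&6&7&8&9&10&11&12&13\\
\hline
\text{sequence} & q_1&q_1&q_2&q_2&q_3&q_3&q_1&q_1&q_1&q_2&q_3&q_3&q_3\\
\PL(b_i) & a&a&b&b&c&c&d&e&d&d&d&e&d\\
\tau(b_i) & 1&1&2&2&3&3&4&4&4&4&4&4&4\\
\text{open pallets} & a&-&b&-&c&-&d&d,e&d,e&d,e&d,e&d&-\\
\hline
X_{\tau(b_i)} & \multicolumn{2}{c|}{\{a,e\}} & \multicolumn{2}{c|}{\{b,e\}}
 & \multicolumn{2}{c|}{\{c,e\}} & \multicolumn{7}{c|}{\{d,e\}}\\
\hline
\end{array}
\]
\caption{Sorting the bins of Example \ref{ex} gives a processing with two
stack-up places.}
\label{tab}
\end{table}

\begin{remark}
The assumption of at least two bins per pallet is used only in Theorem
\ref{th-easy}, and it cannot be dropped from Corollary \ref{cor-main}. The
single sequence $[a,c,a]$ never has more than one open pallet, while its
sequence graph is a directed cycle of length two and has directed pathwidth
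$1$.
\end{remark}

\section{Hardness Result}\label{sec-hard}

In \cite{GRW}, hardness for six bins per pallet is derived from Corollary
\ref{cor-main} and the hardness of pathwidth on graphs of maximum degree three.
That reduction needs only sequences of length two. With longer sequences, two
bins per pallet are enough.

An undirected graph $G=(V,E)$ has {\em cutwidth} at most $w$ if its vertices
can be ordered as $v_1,\ldots,v_k$ such that, for every $i$, the set $C_i$ of
edges with exactly one end in $\{v_1,\ldots,v_i\}$ has at most $w$ elements.
Deciding this for a given graph $G$ and a given positive integer $w$ is
NP-complete \cite[Problem GT44]{GJ79}. Put $M=|E|$. We may assume $w<M$, since
otherwise the answer is yes.

Every edge of $G$ becomes a pallet. For each vertex $v$, let $E_v$ be a list of
the edges at $v$, and let $Y_v$ and $Z_v$ be lists of $M$ new pallets each. The
list $Q(G)$ consists of the sequences
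\[
 q_v=[\,Z_v,\;E_v,\;Y_v,\;Y_v,\;Z_v\,],\qquad v\in V,
\]
each of which is a concatenation of five blocks. Every pallet has exactly two
bins.

\begin{lemma}\label{le-cut}
Let $1\leq w<M$. Then $G$ has cutwidth at most $w$ if and only if some
processing of $Q(G)$ uses at most $2M+w$ stack-up places.
\end{lemma}

\begin{proof}
Given an ordering with $|C_i|\leq w$ for all $i$, empty the sequences
$q_{v_1},\ldots,q_{v_k}$ one after another. While $q_{v_i}$ is processed, all
open pallets belong to $Z_{v_i}$, $Y_{v_i}$, or $E$. Before the first bin of
$Y_{v_i}$ is removed, at most $|Z_{v_i}|+|E|=2M$ of them are open. From then on
the open edge pallets are those of $C_i$, so at most $2M+w$ pallets are open.

Conversely, take a processing with at most $2M+w$ places. Let $s(v)$ be the
step that removes the last bin of the first block $Y_v$, and order the vertices
so that $s(v_1)<\cdots<s(v_k)$. Consider the moment after step $s(v_i)$. The
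$2M$ pallets of $Z_{v_i}$ and $Y_{v_i}$ are open, so at most $w<M$ other
pallets are open. For $u\neq v_i$, some pallet of $Z_u$ is therefore not open.
If neither of its bins has been removed, then block $E_u$ is untouched and
$s(u)>s(v_i)$. If both have been removed, then block $E_u$ is completely
removed and $s(u)<s(v_i)$. Block $E_{v_i}$ is completely removed as well. So
every edge of $C_i$ has lost exactly one of its two bins and is open, which
gives $|C_i|\leq w$.
\end{proof}

\begin{theorem}\label{th-hard}
{\sc FIFO stack-up} is NP-complete, even if every pallet has exactly two bins.
\end{theorem}

\begin{proof}
A processing can be checked in polynomial time. The list $Q(G)$ has $4M|V|+2M$
bins and can be built in polynomial time, so Lemma \ref{le-cut} gives a
reduction from cutwidth.
\end{proof}

In particular, the problem is NP-complete if every pallet occurs in at most two
sequences. This case was left open in \cite[Section 3.3]{GRW15}.

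\section{Bounded FIFO stack-up systems}\label{sec-bounded}

For completeness we recall how the two polynomial cases are obtained in
\cite{GRW}.

\begin{corollary}[\cite{GRW}]
On instances with at least two bins per pallet, {\sc FIFO stack-up} is solvable
in polynomial time if $k$ is fixed or if $p$ is fixed.
\end{corollary}

\begin{proof}
The open pallets are determined by the vector that counts the bins removed from
each sequence. There are at most $(n+1)^k$ such vectors, and a step increases
one coordinate by one. For fixed $k$ we can thus test in polynomial time
whether $(|q_1|,\ldots,|q_k|)$ is reachable from $(0,\ldots,0)$ through vectors
with at most $p$ open pallets.

Tamaki \cite{Tam11} showed that, for every fixed $w$, one can decide in
polynomial time whether a digraph has directed pathwidth at most $w$. For fixed
$p$ we apply this to $G_Q$ with $w=p-1$ and use Corollary \ref{cor-main}.
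\end{proof}

\section{Conclusions and Outlook}

A directed path-decomposition of the sequence graph is turned into a processing
by one running maximum per sequence and one sort. The proof uses little about
the sequences. If $\prec$ is any strict partial order on the bins and
processings are its linear extensions, then Theorems \ref{th-easy} and
\ref{th-sort} hold with the same proofs, provided that ties in the sort are
broken by a fixed linear extension.

The reduction behind Theorem \ref{th-hard} produces long sequences. It does not
settle the complexity of the problem when every pallet has two bins and, in
addition, the length of the sequences is bounded by a constant.

\end{document}
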